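# Histograms for Range Workloads: Hardness of Approximation and a Streaming Substitute

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram is workload-optimal if it minimizes the weighted squared error of a given family of queries. Muthukrishnan, Strauss and Zheng showed that, for point queries, a nearly optimal $B$-bucket histogram can be built efficiently on a stream. They asked what can be proved for range queries.

We show that their result does not extend to arbitrary range workloads, even offline and with many extra buckets. Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm approximates the optimal $B$-bucket error within any finite factor using $B(\log N)^{1-\eta}$ buckets. Here $N$ is the data length and $\eta>0$ is any constant. Under the same assumption, $B\cdot2^{(\log N)^{1-\eta}}$ buckets do not suffice in two dimensions. If heights must be bucket averages, it is NP-hard to decide whether zero error needs at most $N^\eta$ or more than $N^{1-\eta}$ buckets.

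The optimal error can still be nearly matched by a different summary. In every fixed dimension, given stored tables computed from the workload, we maintain a small sketch under insertions and deletions. From it we extract a piecewise polynomial function of the query endpoints whose error is within a factor $1+\epsilon$ of the best $B$-bucket histogram. Sketch size, update time and extraction time are polynomial in $B$, $1/\epsilon$, $\log N$ and the numerical precision.

## 1 Introduction

Query optimizers use histograms to estimate how many records fall in a range. Some ranges are requested far more often than others, so it is natural to fit the histogram to the workload.

Let $\mathbf A[0\ldots N-1]$ be the data. A $B$-bucket histogram $\mathbf H$ is a vector that is constant on each of $B$ intervals partitioning $[0,N)$. For a range $q=[a,b)$, write $\mathbf A(q)=\sum_{i\in q}\mathbf A[i]$. A *range workload* gives each range a weight $w_q\ge0$, and the error of $\mathbf H$ is

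$$\|\mathbf A-\mathbf H\|_w^2=\sum_q w_q\,(\mathbf A(q)-\mathbf H(q))^2 .$$

Let $\mathbf H_{\rm opt}$ minimize this error over all choices of $B$ buckets and real heights.

When all queries are points, the error is a sum over buckets, and dynamic programming finds $\mathbf H_{\rm opt}$ [14]. For this case Muthukrishnan, Strauss and Zheng [18] obtained a $(1+\epsilon)$-approximation on streams, with $B$ buckets and any stored workload. They closed by asking for the complexity of range workloads and of workload-aware histograms in higher dimensions.

Algorithms with guarantees are known for special range workloads: prefix and hierarchical families [15, 12], and the uniform workload on all ranges [11, 17]. General workloads are usually handled by feedback heuristics [1, 7]. Viswanathan et al. [21] analyze equi-width histograms in a learning framework, with bounds that depend on bucket widths and query lengths. Agarwal et al. [2] give algorithms and hardness results for the related task of fitting a few weighted points to query selectivities. We know of no earlier inapproximability result for $\mathbf H_{\rm opt}$ in one dimension.

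We prove the following. Throughout, $\eta>0$ is an arbitrary constant, and QP is the class $\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.

- **(Arbitrary heights.)** Unless P = NP, no polynomial-time algorithm achieves a finite error ratio with $O(B)$ buckets. Unless NP ⊆ QP, none does so with $B(\log N)^{1-\eta}$ buckets. This holds for data in $\{0,1,2\}$ and weights in $\{0,1\}$. With positive, polynomially bounded weights, the same bounds rule out every polynomial error ratio.
- **(Average heights.)** Suppose that each height must be the mean of its bucket. Then it is NP-hard to distinguish instances where $N^\eta$ buckets give zero error from instances where $N^{1-\eta}$ do not.
- **(Two dimensions.)** For rectangle workloads, unless NP ⊆ QP, no polynomial-time algorithm achieves a finite error ratio with $B\cdot 2^{(\log N)^{1-\eta}}$ buckets. The buckets may even be nested, as in STHoles [7]. For point queries in the plane, by contrast, dynamic programming over hierarchical partitions needs only $O(B)$ buckets [16].
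- **(Stored $w$, streaming $\mathbf A$.)** In any fixed dimension, error $(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_w^2$ can be reached efficiently on a dynamic stream. The output divides the space of queries into pieces, and is not a histogram of the data.

The lower bounds extend to randomized algorithms under the corresponding randomized assumptions.

The first result is the main one. A histogram's prefix sums form a piecewise linear function, and three collinear values encode a linear equation. However, a gadget for one equation costs a constant number of buckets whether or not the equation holds, so it cannot give a large gap. We instead add up $L$ independent equations along a single line. A good assignment pays $O(1)$ buckets for the whole line on average. The workload conceals each equation at the place where it is tested, so an unsolvable system forces a number of buckets proportional to $L$.

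Section 2 fixes notation. Section 3 gives the main lower bound, and Section 4 gives the other two. Section 5 treats streams, and Section 6 lists what remains open. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Definitions and Lemmas from previous work

**Definition 1.** The *positions* are $0,\dots,N$. Let $P$ and $S$ be the prefix sums of $\mathbf A$ and $\mathbf H$, each up to an additive constant, and put $D=S-P$. To *tie* positions $a<b$ is to give the range $[a,b)$ weight 1. A histogram is *exact* if its error is zero.

We use two facts repeatedly. First,

$$\mathbf H([a,b))-\mathbf A([a,b))=D(b)-D(a).$$

Second, $\mathbf H$ needs a bucket boundary at an interior position $p$ exactly when

$$S(p-1)-2S(p)+S(p+1)\ne0 .$$

Adding a constant to all data entries and all heights changes no error. We therefore describe instances by $P$ and make the data nonnegative afterwards. Logarithms are binary, and $[R]=\{1,\dots,R\}$.

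**Lemma 2 (Label Cover [5, 19]).** *For every $\gamma>0$ there are an integer $R$ and a polynomial-time map from 3-CNF formulas to bipartite graphs in which each edge $(u,u')$ carries a function $\pi:[R]\to[R]$. If the formula is satisfiable, some labeling $\lambda$ has $\pi(\lambda(u))=\lambda(u')$ on every edge. Otherwise every labeling satisfies at most a $\gamma$ fraction of the edges.*

**Lemma 3 ([3, 8]).** *Let $V$ be a $t$-dimensional subspace of a Euclidean space. Take a suitably scaled matrix of independent random signs with $O((t+\log(1/\delta))/\gamma^2)$ rows. With probability $1-\delta$, it preserves the squared norm of every vector of $V$ within a factor $1\pm\gamma$.*

## 3 Lower Bound for Arbitrary Heights

We first prepare a hard system of equations in three unknowns each. We then lay its equations along lines.

### 3.1 Notation and Basics

**Definition 4.** A *$q$-term system* is a multiset of linear forms in real unknowns $y_0,y_1,\dots$. Each form is a sum of at most $q$ terms $\pm y_i$, with repetition allowed.

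- The system is *$(\epsilon,Y)$-solvable* if some assignment with $y_0=1$ and all $|y_i|\le Y$ makes all but at most an $\epsilon$ fraction of the forms vanish.
- It is *$(s,\tau)$-unsolvable* if, for every real assignment, at least an $s$ fraction of the forms $e$ have $|e(y)|\ge\tau|y_0|$.

Put $s_0=10^{-4}$. It matters that this constant does not depend on $\epsilon$.

**Lemma 5.** *For every $\epsilon\in\{1/2,1/3,\dots\}$ there are constants $Y,\tau>0$ and a polynomial-time map from 3-CNF formulas to 4-term systems. Satisfiable formulas give $(\epsilon,Y)$-solvable systems, and unsatisfiable formulas give $(s_0,\tau)$-unsolvable systems.*

Hardness of this kind is due to Guruswami and Raghavendra [13], who obtain much stronger soundness. We give a proof, using the linearity test of [6], because we want unit coefficients and the tolerance $\tau$. The next step is a standard product amplification, in the spirit of [4].

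**Lemma 6.** *The $r$-th tensor power of a 4-term system with $m$ forms is a $4^r$-term system with $m^r$ forms. It turns $(\epsilon,Y)$-solvability into $(\epsilon^r,Y^r)$-solvability, and $(s,\tau)$-unsolvability into $(s^r,\tau^r)$-unsolvability.*

A *tripartite system* has three disjoint sets of unknowns $U_1,U_2,U_3$. Its equations have the form

$$u_1+u_2+u_3+c=0,\qquad u_j\in U_j,\quad c\in\{0,1\}.$$

We call the left side the *residual*.

**Lemma 7.** *A $q$-term system with $m$ forms can be converted in polynomial time into a tripartite system with $2qm$ equations, as follows.*

1. *If the original system is $(\epsilon,Y)$-solvable, some assignment bounded by $2qY$ violates at most an $\epsilon/(2q)$ fraction of the equations.*
2. *If it is $(s,\tau)$-unsolvable, every assignment leaves at least an $s/(2q)$ fraction of the equations with residual of magnitude at least $\tau/(2q)$.*

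### 3.2 Stacking Equations on a Line

Let $E$ be a tripartite system with $m$ equations, and let $L\ge1$ be an integer. For each tuple $(e_1,\dots,e_L)\in E^L$, create a *word* of $3L$ consecutive positions. Its positions are called $(i,j)$, for $i\in[L]$ and $j\in[3]$, in lexicographic order. Concatenate all $m^L$ words, so that $N=3Lm^L-1$.

Give position $(i,j)$ of the word $(e_1,\dots,e_L)$ the *name*

$$\big(\,i,\ j,\ (e_k)_{k\ne i},\ \text{the unknown of } e_i \text{ in } U_j\,\big).$$

Thus the name reveals every other equation of the word, but only one unknown of $e_i$. Tie every two positions that have the same name.

At position $(i,2)$ set $P=-c$, where $c$ is the constant of $e_i$. Set $P=0$ everywhere else. After adding 1 to each entry, the data lie in $\{0,1,2\}$.

**Lemma 8.** *This instance has the following properties.*

1. *If an assignment bounded by $Y\ge1$ violates at most a $1/L$ fraction of $E$, there is an exact histogram with at most $3m^L$ buckets. It errs by $O(L^2Y)$ on every range, including ranges outside the workload.*
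2. *Suppose every assignment leaves at least an $s$ fraction of $E$ with residual of magnitude at least $\tau$. Then every histogram with at most $sLm^L$ buckets errs by at least $\tau/2$ on some workload query.*

### 3.3 Main Results, Arbitrary Heights

An instance of $\mathrm{Gap}(\alpha,\delta)$ consists of data in $\{0,1,2\}^N$, a range workload with weights in $\{0,1\}$, and an integer $B$. The task is to distinguish two cases:

- **Yes:** some $B$-bucket histogram is exact.
- **No:** every histogram with at most $\alpha B$ buckets errs by at least $\delta$ on some workload query.

**Theorem 9.**

*(a) For every constant $\alpha\ge1$ there is a constant $\delta>0$ such that $\mathrm{Gap}(\alpha,\delta)$ is NP-hard.*

*(b) For every $\eta>0$ there is a constant $C$ such that $\mathrm{Gap}\big((\log N)^{1-\eta},(\log N)^{-C}\big)$ is NP-hard under quasi-polynomial-time reductions.*

An algorithm with a finite error ratio must return an exact histogram on Yes instances, so it solves the gap problem. Zero weights are not essential.

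**Corollary 10.** *Fix $c,\eta>0$, and require every range to have a weight between $1$ and $N^{c+3}$. Unless P = NP, no polynomial-time algorithm achieves error $N^c\|\mathbf A-\mathbf H_{\rm opt}\|_w^2$ with $O(B)$ buckets. Unless NP ⊆ QP, none does so with $B(\log N)^{1-\eta}$ buckets.*

## 4 Lower Bounds for Average Heights and Two Dimensions

Database systems commonly store the true count of each bucket. Call a histogram *averaging* if each height is the mean of the data in its bucket. In this model, even a nearly linear number of buckets does not help.

**Theorem 11.** *Fix $0<\eta<1/2$. Given nonnegative integer data bounded by $O(N)$ and a range workload with weights in $\{0,1\}$, it is NP-hard to distinguish two cases:*

- *some averaging histogram with at most $N^\eta$ buckets is exact;*
- *no averaging histogram with at most $N^{1-\eta}$ buckets is exact.*

In two dimensions, a query spanning three rows enforces a three-term equation directly. No stacking is needed, and the gap for arbitrary heights becomes much larger.

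**Theorem 12.** *Fix $\eta>0$. Given a $3\times N$ array, a rectangle workload with weights in $\{0,1\}$, and an integer $B$, it is NP-hard under quasi-polynomial-time reductions to distinguish two cases:*

- *some partition into at most $B$ constant rectangles is exact;*
- *no real linear combination of at most $B\cdot2^{(\log N)^{1-\eta}}$ rectangle indicators is exact.*

The second case covers both partitions and nested buckets.

## 5 Streaming Data

Fix a dimension $d$. The data are indexed by $[0,N)^d$, and a query is a box. We regard a query as a point of a $2d$-dimensional grid $\mathcal Q$, whose coordinates are its endpoints. A box of $\mathcal Q$ is *dyadic* if all its sides are dyadic intervals.

**Definition 13.** A *query histogram* with $s$ pieces is a list $(Q_1,p_1),\dots,(Q_s,p_s)$. Each $Q_j$ is a dyadic box of $\mathcal Q$, and each $p_j$ is a multilinear polynomial. The answer to a query $q$ is $p_j(q)$ for the last $j$ with $q\in Q_j$, or 0 if there is no such $j$. One extra bit says whether answers are rounded to the nearest integer.

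Each query is answered by a single piece, so the error again splits over pieces. This is the property that histograms of the data lose under range workloads.

In the next theorem, $\mathbf H_{\rm opt}$ may be the best linear combination of any $B$ box indicators.

**Theorem 14.** *Fix $d$, and let $0<\epsilon\le1$. Suppose that the weights and data are integers of magnitude at most $M$. For some $T=(B\log(NM)/\epsilon)^{O(1)}$, there is a randomized structure that preprocesses the workload into read-only tables of size $N^{2d}T$, uses $T$ further bits, and supports the following in time $T$:*

- *update: add an integer, of either sign, to one data entry;*
- *build: output a query histogram with $O\big(\epsilon^{-1}(B\log N)^{2d}\log(NM/\epsilon)\big)$ pieces.*

*For any stream fixed in advance, a build has error at most $(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_w^2$ with probability at least $1-1/N$.*

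The algorithm applies known tools in query space. It uses the greedy overwriting of Thaper et al. [20], and it finds the box to overwrite by a hashed dyadic search as in [9].

## 6 Concluding Remarks

The guarantees of [18] for point workloads fail for range workloads under standard complexity assumptions. They fail even when the data are stored and the bucket budget is enlarged by a nearly logarithmic factor. The error of the optimal histogram remains nearly attainable on streams if the form of the summary may change.

We do not have a matching upper bound for true histograms. It is open whether, in one dimension, a polynomial-time algorithm can reach error $(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_w^2$ with $B\cdot\mathrm{polylog}(NM)$ buckets, or even with $\mathrm{poly}(B,\log(NM))$ buckets. It would also be useful to reduce the quadratic dependence on $B$ in Theorem 14 for $d=1$.

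## A Appendix—Proofs

### Proof of Lemma 5

Apply Lemma 2 with $\gamma<\epsilon/2$. Put

$$W=1000R,\qquad \tau=\frac1{200R^3},\qquad \delta=20R\tau=\frac1{10R^2}.$$

For each vertex $u$ and each $z\in[2W]^R$, introduce an unknown $X_u(z)$. Write $\Delta_u(z,v)=X_u(z+v)-X_u(z)$.

To sample a form, choose a uniform edge $(u,u')$, with function $\pi$, and independent uniform $z,z'\in[W]^R$. Then choose one of five types uniformly:

1. $X_u(z+z')-X_u(z)-X_u(z')$.
2. The same form for $u'$.
3. $\Delta_{u'}(z,\mathbf 1)-y_0$.
4. $\Delta_u(z,v\circ\pi)-\Delta_{u'}(z,v)$, where $v$ is uniform in $\{0,1\}^R$.
5. $\Delta_u(z,v)$, where each coordinate of $v\in\{0,1\}^R$ is independently 1 with probability $\epsilon$.

Given the edge, all probabilities have constant denominators. The distribution is therefore uniform on a multiset of polynomial size.

*Completeness.* Given a labeling $\lambda$ satisfying all edges, set $X_u(z)=z_{\lambda(u)}$ and $y_0=1$. Types 1–4 always vanish, and type 5 is nonzero with probability $\epsilon$. Take $Y=2W$.

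*Soundness.* Assignments with $y_0=0$ need no argument, so scale to $y_0=1$. Say that a form *fails* if its magnitude is at least $\tau$, and suppose that less than an $s_0$ fraction fail.

Call an edge *good* if each type fails with conditional probability at most $0.001$. At least half of the edges are good.

Let $u$ be either endpoint of a good edge, and fix $v\in\{0,1\}^R$. Shifting $z$ or $z'$ by $v$ changes its distribution by at most $R/W=0.001$ in total variation. Evaluate the linearity form at $(z+v,z')$ and at $(z,z'+v)$, and subtract. This gives

$$\Pr\big[\,|\Delta_u(z,v)-\Delta_u(z',v)|\le2\tau\,\big]\ge0.996 .$$

Fixing a best $z'$ gives a number $G_u(v)$ that is within $2\tau$ of $\Delta_u(z,v)$ with probability at least $0.996$.

If $v,v'$ have disjoint supports, then $\Delta_u(z,v+v')=\Delta_u(z,v)+\Delta_u(z+v,v')$. For some $z$, all three terms are within $2\tau$ of their $G_u$ values. Hence

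$$|G_u(v+v')-G_u(v)-G_u(v')|\le6\tau .$$

Let $x_u\in\mathbb R^R$ list the values of $G_u$ at the unit vectors. For every $v\in\{0,1\}^R$ we obtain

$$\Pr_z\big[\,|\Delta_u(z,v)-\langle x_u,v\rangle|\le8R\tau\,\big]\ge0.996. \tag{1}$$

Now fix a good edge $(u,u')$. Let $b$ be a label maximizing $|x_{u'}(b)|$, and put $\Lambda_u=\{a:|x_u(a)|>2\delta\}$.

By (1) and type 3, $|\langle x_{u'},\mathbf 1\rangle-1|\le\delta$. So $|x_{u'}(b)|\ge1/(2R)$.

By (1) and type 4, more than half of all $v$ satisfy

$$|\langle x_u,v\circ\pi\rangle-\langle x_{u'},v\rangle|\le\delta .$$

Two such vectors differ only in coordinate $b$. Therefore $\sum_{\pi(a)=b}x_u(a)$ is within $2\delta$ of $x_{u'}(b)$. It follows that some $a$ with $\pi(a)=b$ has

$$|x_u(a)|\ge\frac1R\Big(\frac1{2R}-2\delta\Big)>2\delta .$$

Thus $a\in\Lambda_u$.

By (1) and type 5, $|\langle x_u,v\rangle|\le\delta$ with probability at least $0.995$ for the biased vector $v$. We claim that $|\Lambda_u|<1/\epsilon$. If not, choose $1/\epsilon$ coordinates in $\Lambda_u$, and condition on all the other coordinates of $v$. Either the all-zero choice on the chosen coordinates violates the inequality, or every choice with a single 1 does. Each of these two events has probability at least $1/4$, a contradiction.

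Label each right vertex by its $b$. Label each left vertex by a uniform element of $\Lambda_u$, where this is defined and nonempty. Each good edge is satisfied with probability at least $\epsilon$. Some labeling therefore satisfies at least an $\epsilon/2>\gamma$ fraction of the edges, and the formula is satisfiable. ∎

### Proof of Lemma 6

The unknowns of the tensor power are indexed by $r$-tuples, and $(0,\dots,0)$ is the distinguished index. Its forms are the products $e_1\otimes\dots\otimes e_r$.

At the assignment $y^{\otimes r}$, such a form equals $\prod_ie_i(y)$. This is nonzero only if every factor is nonzero, which proves solvability.

For unsolvability, view an assignment as a matrix $Z$. Its rows are indexed by the first coordinate, and its columns by the other $r-1$. The distinguished column is an assignment to the original system. Hence, for at least an $s$ fraction of the forms $e_1$, the vector $e_1Z$ has distinguished entry of magnitude at least $\tau|Z_{0,\dots,0}|$. Apply induction to each such vector. ∎

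### Proof of Lemma 7

Pad each form with zeros, and write it as

$$e=t_1-t_2+t_3-\dots-t_{2q},$$

where each $t_j$ is 0 or one of the $y_i$.

Let $U_1$ consist of the $y_i$ with $i\ne0$, together with a new unknown $o$. For each $e$, introduce unknowns $p_{e,j}$, indexed by $j$ modulo $2q$. Put those with even $j$ in $U_2$ and those with odd $j$ in $U_3$. The equations are

$$\hat t_j+p_{e,j-1}+p_{e,j}=0\qquad(1\le j\le2q).$$

Here $\hat t_j=o$ if $t_j=0$, $\hat t_j=o+1$ if $t_j=y_0$, and $\hat t_j=t_j$ otherwise.

In the alternating sum of these $2q$ residuals, the $p$'s cancel. What remains is $e(y')$, where $y'_0=1$ and $y'_i=y_i-o$ for $i\ne0$. If $|e(y')|\ge\tau$, one residual therefore has magnitude at least $\tau/(2q)$. This proves part 2.

For part 1, set $o=p_{e,0}=0$, and solve the first $2q-1$ equations in order. The last equation holds exactly when $e(y)=0$. All values are bounded by $2qY$. ∎

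### Proof of Lemma 8

Within a word, give position $(i,j)$ the coordinate $t=3(i-1)+j$.

*Part 1.* Fix the assignment. For $e_i=(u_1,u_2,u_3,c)$, let $\varphi_i$ be the function with

$$\varphi_i(3i-2)=2u_1,\qquad \varphi_i(3i-1)=-u_2-c,\qquad \varphi_i(3i)=2u_3$$

that is affine on each side of $3i-1$. It depends only on $i$, $e_i$ and the assignment. Its second difference at $3i-1$ is twice the residual of $e_i$, and all its other second differences are zero.

On the word $(e_1,\dots,e_L)$, set

$$S(t)=\sum_{k=1}^L\varphi_k(t).$$

At position $(i,j)$, the value of $D=S-P$ is $\sum_{k\ne i}\varphi_k(t)$ plus $2u_1$, $-u_2$ or $2u_3$, according as $j$ is 1, 2 or 3. This value is determined by the name. The histogram is therefore exact.

Boundaries occur only at the two ends of a word, and at positions $(i,2)$ where $e_i$ is violated. There are at most $2m^L-2$ of the first kind and at most $m^L$ of the second. This gives at most $3m^L$ buckets. Finally, $|\varphi_k|=O(LY)$ on a word, so $|D|=O(L^2Y)$.

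*Part 2.* Suppose that every workload query has error less than $\tau/2$. For each name, let $f$ be the value of $D$ at one position with that name. At every position, $D$ then differs from the corresponding $f$ by less than $\tau/2$.

Fix $i$ and $(e_k)_{k\ne i}$. As $e_i$ varies, the name at $(i,j)$ depends only on the unknown of $e_i$ in $U_j$. We may therefore define an assignment to $E$ from the corresponding names. Give each unknown of $U_1$ or $U_3$ the value $f/2$, and each unknown of $U_2$ the value $-f$. This is well defined because the three sets are disjoint.

The second difference of $P+f$ at $(i,2)$ is exactly twice the residual of $e_i$ under this assignment. For at least an $s$ fraction of the choices of $e_i$, it has magnitude at least $2\tau$. The second difference of $S$ differs from it by less than $4\cdot\tau/2=2\tau$. So $S$ has a boundary at $(i,2)$ in each of these words.

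Summing over $i$ and $(e_k)_{k\ne i}$ gives at least $sLm^L$ distinct boundaries. The histogram thus has more than $sLm^L$ buckets. ∎

### Proof of Theorem 9

Start with a formula of size $n$. Apply Lemma 5, then Lemma 6 with exponent $r$, then Lemma 7 with $q=4^r$. The result is a tripartite system with $m=n^{O(r)}$ equations.

Apply Lemma 8 with

$$L=2q\,\epsilon^{-r},\qquad B=3m^L .$$

A satisfiable formula gives an exact $B$-bucket histogram. An unsatisfiable formula gives a No instance with

$$\alpha=\frac13\cdot\frac{s_0^r}{2q}\cdot L=\frac13\Big(\frac{s_0}{\epsilon}\Big)^r,\qquad \delta=\frac{\tau^r}{4q}.$$

For (a), take $r=1$ and $\epsilon$ small. Then $L$ is constant, and the reduction takes polynomial time.

For (b), choose a constant $\epsilon$ so small that

$$\frac{s_0}{3\epsilon}\ge\Big(\frac{16}\epsilon\Big)^{1-\eta},$$

and take $r=\lceil\log\log n\rceil$. For large $n$,

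$$\log N=O(L\log m)=O\big((4/\epsilon)^r\,r\,2^r\big)\le(16/\epsilon)^r .$$

Hence $N$ is quasi-polynomial in $n$, and $\alpha\ge(\log N)^{1-\eta}$. Also $\delta\ge(\log n)^{-O(1)}$ and $\log N\ge L\ge\log n$. ∎

### Proof of Corollary 10

In the reduction above, give the tied ranges weight $N^{c+3}$ and all other ranges weight 1.

In the Yes case, Lemma 8 bounds the error on each range by $(\log N)^{O(1)}$, and the tied ranges are answered exactly. The optimum is therefore at most $N^2(\log N)^{O(1)}$.

In the No case, every histogram within the bucket budget has error at least $N^{c+3}(\log N)^{-O(1)}$. For large $N$, the ratio of the two bounds exceeds $N^c$. ∎

### Proof of Theorem 11

For an averaging histogram, normalize so that $D(0)=0$. Then $S$ is the linear interpolant of $P$ at the bucket boundaries, and $D=0$ at every boundary.

We describe each gadget by its values of $P$ at consecutive positions. Between gadgets, place one data entry larger than all gadget entries, and give its point query weight 1. In an exact averaging histogram, this entry must be a bucket by itself. Each gadget therefore begins and ends at a boundary, and may use its own additive constant for $P$ and $S$.

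We reduce from 3-coloring. Let the graph have $n$ vertices and edges in total, and put $K=n^{\lceil2/\eta\rceil}$.

*List gadgets.* For a list of distinct positive integers $v_1,v_2,v_3$, use the pair of gadgets

$$G:\quad v_1,v_2,v_3,\ \ 0,-1,0,-2,\dots,0,-K,\ \ v_1,v_2,v_3,$$

$$G':\quad v_1,v_2,v_3,\ \ -1,-2,\dots,-K,\ \ v_1,v_2,v_3 .$$

Tie all zeros of $G$ together. For each $j$, tie the two occurrences of $-j$. The common value $x$ of $D$ at the zeros is the *value* of the pair.

Any $x$ in the list can be realized with $O(1)$ buckets. Place boundaries at the two occurrences of $x$ in each gadget.

Conversely, suppose that an exact histogram has fewer than $\lfloor K/2\rfloor$ boundaries. Then there is a $j$ such that none of the consecutive positions $0,-(2j-1),0,-2j$ of $G$ is a boundary, and neither are the positions $-(2j-1),-2j$ of $G'$.

In $G$, the function $S$ is affine on these four positions and equals $x$ at two of them. So it equals $x$ at all four. The ties then give $S=x$ at both positions of $G'$. Thus $S$ is constant on their bucket, and both ends of that bucket have $P=x$. Only list values occur twice in $G'$, so $x$ is in the list.

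Give every vertex a pair with list $\{2,4,8\}$, and every edge a pair with list $\{3,5,6\}$.

*Edge gadgets.* For each edge $e=uu'$, add a gadget with positions $-7,\dots,7$. Set $P=0$ at $-1,0,1$. Tie these three positions to zeros in the pairs for $u,e,u'$, respectively.

There are six ordered pairs $(v,v')$ of distinct elements of $\{2,4,8\}$. For the $k$-th of them, let $P$ at positions $\pm(k+1)$ lie on the line through $(-1,v)$ and $(1,v')$. These values are integers.

Given a proper coloring by $\{2,4,8\}$, let each edge have the mean of its two colors as its value. This mean lies in $\{3,5,6\}$. In the edge gadget, place boundaries at the appropriate $\pm(k+1)$. The result is exact and has $O(n)$ buckets.

Conversely, consider an exact histogram with fewer than $\lfloor K/2\rfloor$ boundaries. All values lie in their lists, so they are nonzero. The positions $-1,0,1$ of an edge gadget are therefore not boundaries, which gives $x_u+x_{u'}=2x_e$. Since $x_e\notin\{2,4,8\}$, we have $x_u\ne x_{u'}$. So the graph is 3-colorable.

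Here $N=\Theta(nK)$. For large $n$, the $O(n)$ buckets number at most $N^\eta$, and $N^{1-\eta}<\lfloor K/2\rfloor$. Adding a constant makes the data nonnegative and bounded by $O(K)$. ∎

### Proof of Theorem 12

Assume $\eta<1$. For a formula of size $n$, apply Lemmas 5 and 6 with $\epsilon=s_0/4$ and $r=\lceil(\log n)^{1/\eta}\rceil$. Let $m$ be the number of forms, and put $q=4^r$ and $K=20q\epsilon^{-r}$.

For each form $e$, let $c_e$ be its coefficient of $y_0$. Delete its $y_0$ terms, and subtract a new unknown $\sigma_e$. Apply the construction of Lemma 7 to these modified forms. We obtain $2(q+1)m$ equations $u_1+u_2+u_3=0$.

Let $P_j,S_j,D_j$ refer to row $j$ of the array. The positions are as follows.

- First comes one position for each equation. In row $j$, it is named by the equation's unknown in $U_j$, and $P_j=0$.
- Then comes a run of $K$ positions for each form $e$. In row 1, the names alternate between $\sigma_e$ and $o$, and $P_1$ alternates between $c_e$ and 0. Rows 2 and 3 have no names there, and $P_2=P_3=0$.

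Within each row, tie equal names. Also query every three-row rectangle between two equation positions.

In an exact representation, the $D_j$ define an assignment under which all equations have the same residual. The alternating sum for each form therefore vanishes. In the notation of the proof of Lemma 7,

$$\sigma_e-o=e(y')-c_e .$$

Along the run of $e$, the function $S_1$ thus alternates between two values that differ by $e(y')$.

If the formula is unsatisfiable, row 1 has at least $(K-2)s_0^rm$ boundaries. Each rectangle contributes at most two of them.

If the formula is satisfiable, take its good assignment, with $o=0$ and $\sigma_e=e(y)-c_e$. Solve all equations exactly. Keep $S_2$ and $S_3$ constant after the equation positions, and partition each row separately. The number of buckets is at most

$$6(q+1)m+2m+3+K\epsilon^rm\le 2K\epsilon^rm=:B .$$

The gap is at least $4^r/8$. Since $\log N=O(r\log n)=O(r^{1+\eta})$, this exceeds $2^{(\log N)^{1-\eta}}$ for large $n$. ∎

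### Proof of Theorem 14

Pad $N$ to a power of two. Index each side $[a,b)$ of a query by $(a,b-1)$, and give invalid tuples weight zero.

Replace $w_q$ by $\omega_q^2$, where $\omega_q=\lceil\sqrt{w_q}/\epsilon\rceil$. Up to a common scale, this changes every error by at most a factor $(1+\epsilon)^2$. We absorb this factor by rescaling $\epsilon$ at the end. Regard $\mathbf A$ and $\mathbf H_{\rm opt}$ as functions on $\mathcal Q$.

*One overwrite makes progress.* The size of the intersection of a query with a fixed box is a product of $d$ interval lengths. It is multilinear in the query endpoints as long as no endpoint crosses a face of the box.

Cut each axis of $\mathcal Q$ at the faces of the $B$ optimal boxes, and refine into dyadic intervals. This partitions $\mathcal Q$ into at most $k=O((B\log N)^{2d})$ dyadic boxes. On the valid queries of each box, $\mathbf H_{\rm opt}$ is multilinear.

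Let $F$ be the current query histogram, initially empty. Put

$$E=\|\mathbf A-F\|_w^2,\qquad \theta=\frac{\epsilon}{2k},\qquad \gamma=\frac\theta8 .$$

Let $E_Q$ be the part of $E$ contributed by a box $Q$.

Suppose $E>(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_w^2$. Overwriting $F$ by $\mathbf H_{\rm opt}$ on all $k$ boxes would reduce the error by at least $\epsilon E/2$. The boxes are disjoint, so a single overwrite reduces it by at least $\theta E$. Its box $Q$ is *heavy*, meaning that $E_Q\ge\theta E$.

*Measurements.* We store integers of the form $\sum_q\xi_q\omega_q\mathbf A(q)$, where the $\xi_q\in\{0,\pm1\}$ are chosen during preprocessing. For each $\xi$ and each multilinear monomial, the tables hold the prefix sums over $\mathcal Q$ of their product with $\omega$.

We can therefore measure any multilinear polynomial restricted to a box with $O(1)$ arithmetic operations. An update adds a constant on one box of $\mathcal Q$, so it is handled this way. A query histogram is polynomial on each cell of the grid spanned by its boxes. So it, and its restriction to any box, can be measured in time polynomial in its number of pieces.

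The build runs for at most $s=O(\theta^{-1}\log(NM/\epsilon))$ rounds. Each round has its own independent measurements, of two kinds.

The first kind uses $O(\gamma^{-2}\log(Ns))$ dense sign vectors. By Lemma 3, these give an estimate $\hat E=(1\pm\gamma)E$. They also estimate, within the same factor, the error after any single overwrite. Indeed, there are at most $(2N)^{2d}$ dyadic boxes, and the possible residual vectors for each box lie in a subspace of dimension at most $4^d+1$.

The second kind finds heavy boxes. The dyadic boxes with given side lengths partition $\mathcal Q$. For each choice of side lengths, hash these boxes at random into $\lceil200/\theta\rceil$ bins. For each bin, use $O(1)$ sign vectors supported on that bin.

Fix a box $Q$. With probability at least $0.9$, the other boxes in its bin contribute at most $\theta E/20$. With probability at least $0.9$, the error in the bin is estimated within a factor 2. The median of $O(\log(Ns))$ repetitions therefore satisfies, with high probability,

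$$E_Q/2\le\hat E_Q\le2E_Q+\theta E/10 .$$

By a union bound, all estimates in all rounds hold with probability at least $1-1/N$.

*A round.* If $\hat E<1/8$, set the rounding bit and stop. In this case $E<1/4$, so rounding answers every query of positive weight exactly.

Otherwise, search downward from $\mathcal Q$. Keep a box if $\hat E_Q\ge\theta\hat E/3$, and examine both halves of each kept box in every direction.

Every heavy box is kept, because all dyadic boxes containing it are also heavy. Every kept box has $E_Q\ge\theta E/11$, so at most $11/\theta$ boxes are kept for each choice of side lengths.

For each kept box, use least squares to find the overwrite of smallest estimated error. Append the best of these if its estimate is at most $(1-\theta/2)\hat E$. If there is none, stop.

An overwrite that gains at least $\theta E$ passes this test, since

$$(1+\gamma)(1-\theta)\le(1-\theta/2)(1-\gamma).$$

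The algorithm therefore stops only when it has the required accuracy.

An accepted overwrite multiplies the true error by at most

$$(1-\theta/2)\,\frac{1+\gamma}{1-\gamma}\le1-\theta/8 .$$

Initially $E\le(NM/\epsilon)^{O(1)}$, so the algorithm stops within $s$ rounds.

Finally, each least-squares solution is an affine function of the earlier coefficients. Its rational coefficients have polynomially many bits in $\log(BNM/\epsilon)$. Bit lengths thus grow only additively from round to round, and all costs are as stated. ∎

## References

[1] A. Aboulnaga, S. Chaudhuri. Self-tuning histograms: building histograms without looking at data. SIGMOD 1999.

[2] P. K. Agarwal, R. Raychaudhury, S. Sintos, J. Yang. Computing data distribution from query selectivities. arXiv:2401.06047, 2024.

[3] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS 58, 1999.

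[4] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS 54, 1997.

[5] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM 45, 1998.

[6] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS 47, 1993.

[7] N. Bruno, S. Chaudhuri, L. Gravano. STHoles: a multidimensional workload-aware histogram. SIGMOD 2001.

[8] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.

[9] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms 55, 2005.

[10] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. 34, 2005. The names in Section 3.2 resemble the layers of this work, which are also built from tuples of independent constraints.

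[11] A. Gilbert, Y. Kotidis, S. Muthukrishnan, M. Strauss. Optimal and approximate computation of summary statistics for range aggregates. PODS 2001.

[12] S. Guha, N. Koudas, D. Srivastava. Fast algorithms for hierarchical range histogram construction. PODS 2002.

[13] V. Guruswami, P. Raghavendra. Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. ACM Trans. Comput. Theory 1, 2009.

[14] H. V. Jagadish, N. Koudas, S. Muthukrishnan, V. Poosala, K. Sevcik, T. Suel. Optimal histograms with quality guarantees. VLDB 1998.

[15] N. Koudas, S. Muthukrishnan, D. Srivastava. Optimal histograms for hierarchical range queries. PODS 2000.

[16] S. Muthukrishnan, V. Poosala, T. Suel. On rectangular partitionings in two dimensions: algorithms, complexity, and applications. ICDT 1999.

[17] S. Muthukrishnan, M. Strauss. Rangesum histograms. SODA 2003.

[18] S. Muthukrishnan, M. Strauss, X. Zheng. Workload-optimal histograms on streams. Manuscript, December 2004.

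[19] R. Raz. A parallel repetition theorem. SIAM J. Comput. 27, 1998.

[20] N. Thaper, S. Guha, P. Indyk, N. Koudas. Dynamic multidimensional histograms. SIGMOD 2002.

[21] R. Viswanathan, P. Jain, S. Laxman, A. Arasu. A learning framework for self-tuning histograms. arXiv:1111.7295, 2011.
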